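# Exactly Mergeable Cardinality Estimators Have a Privacy Threshold at One Half, Even Behind an API

Claude

*Autonomous unpublished manuscript*

**Abstract.** Desfontaines, Lochbihler and Basin showed that a precise cardinality estimator with a lossless merge leaks membership to anyone who reads its sketches. They left open whether encryption or a restricted API can repair this. We give a polynomial-time membership attack that never reads a sketch. It only asks a stateless API to add identifiers (including the target's), merge sketches and estimate.

The attack applies to every estimator that satisfies their merge axioms and has relative error $\sigma\le 1/5$, whatever randomness or secret keys it uses. Consider uniformly random sets of $n\ge\sigma^{-2}$ users from a large enough universe. For some $K$ between $\sigma^{-2}$ and $n$, a fraction $\tilde\Omega(K/n)$ of all targets can be detected almost half of the time, with few false alarms, using $\tilde O(\sigma^2K^2)$ estimates. One family of estimators shows that the constant $1/2$ is optimal, and that the other two bounds are optimal up to logarithmic factors. We also prove that $(\varepsilon,\delta)$-sketch privacy is compatible with precision exactly when $\delta\ge1/2$, whereas deterministic estimators fail for every $\delta<1$.

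**Keywords:** cardinality estimators, membership inference, sketch privacy, XOR lemma

## 1 Introduction

A cardinality estimator compresses a set of users into a *sketch*, from which the size of the set can be estimated. Two sketches can be merged into a sketch of the union. Desfontaines, Lochbihler and Basin [3] proved that if merging loses nothing, then precision rules out even a very weak form of privacy. Their basic attack adds the target to a sketch and checks whether the sketch changes. There are several natural ways to block this check.

**Example 1.** An online pharmacy keeps one sketch of its customers per product and per week. Identifiers are hashed with a secret salt, updates are randomized, and sketches are stored under homomorphic encryption. An analyst can upload lists of identifiers, merge them with stored sketches, and request estimates, which are noisy and rounded. She wants to learn whether a colleague bought a certain drug. ◻

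The results of [3] do not say whether she can. That paper leaves encrypted sketches and polynomial-time attackers to future work. It expects, without proof, that rounding can be overcome with fake elements. Its proof for approximate privacy also needs deterministic sketches.

Fresh noise on the estimates can be averaged away. The difficulty is randomness stored *inside* the sketch, because the analyst holds only one sample of it.

We determine how much protection such designs can offer. Consider an estimator that XORs a fair coin into the sketch whenever a user is added. Half of the time the user leaves no trace, and merging remains exact. We show that nothing does better: with any accurate, exactly mergeable estimator, the analyst can catch some targets almost half of the time while rarely accusing an absent one.

The contributions are as follows.

1. We find the exact threshold for $(\varepsilon,\delta)$-sketch privacy of precise estimators. It is $\delta=1/2$ for probabilistic estimators and $\delta=1$ for deterministic ones, for every $\varepsilon$ (Section 5). So randomness does help, although only in a range of $\delta$ too large for practical use.
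2. We approach the same threshold with an efficient attack through a stateless API. The attack covers salting, rounding, noise and homomorphic encryption, provided the attacker can add her target and request estimates (Section 6).
3. We construct estimators that match the attack simultaneously in its detection rate and, up to logarithmic factors, in the number of exposed users and the number of queries (Section 7).

## 2 Previous work

Our axioms and privacy definition come from [3], as does the idea that privacy forces a user's influence to decay exponentially. That paper treats probabilistic estimators for $\delta=0$. It also states an impossibility result for $\delta<1/2$, with decay base $1-(\frac12-\delta)e^{-\varepsilon}$. The proof of that result uses the fact that adding a member again leaves the sketch unchanged, which fails for probabilistic estimators. We cover them with the smaller base $1-(1-2\delta)e^{-\varepsilon}$, and show that this base and the range of $\delta$ are optimal.

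Later positive results change the setting. A single sketch can be differentially private when its hash function is secret [4, 14], but this does not cover an attacker who obtains many estimates under the same hash. The sketches of Pagh and Stausholm [12] and of Hehir, Ting and Cormode [7] are private with a public hash, but their noise grows with each merge. Both papers use the XOR encoding on which our constructions rest, and the underlying random parities go back to [8]. Our contribution is the proof that this encoding is extremal.

Known black-box attacks on cardinality sketches aim at *accuracy* [1, 2, 13]. The closest is by Cohen, Nelson, Sarlós, Singhal and Stemmer [2]. It forces relative error $\Omega(\alpha)$ on any fixed union-composable map of rank $k$ with $O(1+\alpha^2k^2)$ queries. Our goal is to decide membership in someone else's sketch, and we allow unbounded sketches with randomized updates and merges. The telescoping step in our Lemma 11 follows the fingerprinting approach of [1, 2].

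Our amplification step is modeled on Levin's proof of Yao's XOR lemma [6, 9], and its search over dyadic scales is also an idea of Levin's. A threshold at $1/2$ is familiar from product theorems for indistinguishability [10, 11]. The new observation is that idempotence gives every mergeable estimator the structure these arguments need.

## 3 Cardinality estimators

Users belong to a finite universe $\mathcal U$ of size $u$. Sketches belong to a countable set. We write $d$ for statistical distance and $E\cup t$ for $E\cup\{t\}$.

**Definition 2.** A *cardinality estimator* has an empty sketch and operations $\mathit{add}$, $\mathit{merge}$ and $\mathit{estimate}$. These may depend on a *key* $\omega$, drawn once. They may flip fresh coins at every call, and they keep no other state. For every key there must be distributions $\mathcal D_E$, for $E\subseteq\mathcal U$, with the following properties.

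- **(A1)** Adding the elements of $E$ to the empty sketch, in any order and with any repetitions, gives a sample of $\mathcal D_E$.
- **(A2)** Merging independent samples of $\mathcal D_E$ and $\mathcal D_{E'}$ gives a sample of $\mathcal D_{E\cup E'}$.

The estimator is *deterministic* if every $\mathcal D_E$ is a point mass.

These are the axioms of [3], with the key made explicit and randomized estimates allowed. For a random set $X$, let $\mathcal D_X$ be the corresponding mixture. Axiom (A2) extends to independent random sets.

An estimator is *$\sigma$-accurate at $r$* if its estimate for a uniformly random $r$-set lies in $[(1-\sigma)r,(1+\sigma)r]$ with probability at least $3/4$. This probability is over the set, the key and the coins. By Chebyshev's inequality, a relative standard error of 10% gives $\sigma=1/5$.

For asymptotic statements, consider a family of estimators with fixed keys and unbounded universe sizes. Following [3], it is *precise* if, on uniformly random $r$-sets and uniformly over the family, the bias is $o(r)$ and the mean squared error is at most $\rho^2r^2$ for a constant $\rho$.

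**Example 3.** In an *XOR estimator*, the sketch is a bit array, initially zero, and each user is assigned to at most one cell. Adding a user XORs a fresh fair bit into her cell. Merging is bitwise XOR. Under $\mathcal D_E$, the cells occupied by $E$ hold independent fair bits and all other cells hold zero, so both axioms are satisfied.

If $t$ has a cell, then $\mathit{add}(M,t)=M$ with probability $1/2$, whether or not $t$ was added before. The basic attack of [3] therefore learns nothing. ◻

## 4 Modeling privacy

Fix a target $t$ and a cardinality $1\le n<u$. Let $\mathrm{In}$ be a uniformly random $n$-set containing $t$, and $\mathrm{Out}$ a uniformly random $n$-set avoiding $t$. The attacker must distinguish $\mathcal D_{\mathrm{In}}$ from $\mathcal D_{\mathrm{Out}}$, given one *challenge* sketch.

### 4.1 Attackers who read the sketch

An estimator with a fixed key has *$(\varepsilon,\delta)$-sketch privacy above cardinality $N$* [3] if
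$$\mathcal D_{\mathrm{In}}(\mathcal S)\le e^{\varepsilon}\,\mathcal D_{\mathrm{Out}}(\mathcal S)+\delta \tag{1}$$
for every target, every $N\le n<u$, and every set $\mathcal S$ of sketches.

### 4.2 Attackers who use an API

An *API attacker* sees neither the key nor any sketch. She holds an opaque handle to the challenge. She can create empty sketches and call $\mathit{add}$ (with any identifier) and $\mathit{merge}$. These calls return new handles, and handles can be reused. Only $\mathit{estimate}$ returns information, and each call to it is a *query*.

**Definition 4.** An attack *$\gamma$-exposes* $t$ under key $\omega$ if it answers "present" with probability at least $\frac12-\gamma$ on $\mathcal D_{\mathrm{In}}$ and at most $\gamma$ on $\mathcal D_{\mathrm{Out}}$. Its *advantage* is the difference of these two probabilities. The *exposed fraction* is the probability, over $\omega$ and a uniform $t$, that $t$ is exposed.

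For $\gamma=0.01$, the answer "present" about an exposed target raises a suspicion of 10% to more than 84%.

## 5 Sketch privacy has a threshold at one half

**Theorem 5.** *Fix $\varepsilon\ge0$, $N\ge1$ and $0\le\delta<1$. A precise family of estimators with $(\varepsilon,\delta)$-sketch privacy above cardinality $N$ exists if and only if $\delta\ge1/2$. No such family is deterministic.*

*Proof.* For existence, take the XOR estimator with one cell per user, and output twice the number of ones. On an $r$-set this estimate is unbiased and has variance $r$.

Let $G$ be a uniform $(n-1)$-set avoiding $t$, and let $x$ be uniform outside $G\cup t$. Let $M\sim\mathcal D_G$, let $\xi$ be a fair bit, and let $e_y$ be the indicator vector of the cell of user $y$ (zero if she has none). In any XOR estimator,
$$M\oplus\xi e_t\sim\mathcal D_{\mathrm{In}},\qquad M\oplus \xi e_x\sim\mathcal D_{\mathrm{Out}}. \tag{2}$$
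The two sketches agree when $\xi=0$, so (1) holds with $\varepsilon=0$ and $\delta=1/2$.

The impossibility proof has three steps.

1. From any test that notices $t$ in a large set, we build a statistic with mean zero on all sets containing $t$ (Lemma 6).
2. Applying privacy to this statistic shows that the sketch soon stops depending on the set (Lemma 7).
3. Precision then bounds the size of the universe (Lemma 8).

The third step contradicts the definition of a precise family. ∎

We first set up notation that Section 6 will reuse. Fix the key, $t$ and $n$. A *probe* $C$ is a randomized map from sketches to $\{0,1\}$. Write $C[X]$ for the probability that it outputs 1 on $\mathcal D_X$.

Let $B_1,B_2,\dots$ be independent copies of $\mathrm{Out}$, and let $F$ be an independent random set, called the *padding*. Define
$$Y_j=F\cup B_1\cup\dots\cup B_j,\qquad I_j(C)=C[Y_j\cup t]-C[Y_j].$$
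We call $I_j(C)$ the *influence* of $t$. Complementing the output of $C$ changes its sign. For a fixed sketch $M$, let $C_M$ be the probe $M'\mapsto C(\mathit{merge}(M,M'))$.

Finally, let $W_j$ be the union of $j$ independent uniform $n$-subsets of $\mathcal U$. Conditioned on $t\notin W_j$, it is distributed as $B_1\cup\dots\cup B_j$.

**Lemma 6.** *Let $j\ge1$ and $h(M)=I_{j-1}(C_M)$. Then $h$ has mean $I_j(C)$ under $\mathcal D_{\mathrm{Out}}$, and mean $0$ under $\mathcal D_E$ for every $E\ni t$.*

*Proof.* Let $X$ be independent of $Y_{j-1}$. By (A2),
$$\mathbb E_{M\sim\mathcal D_X}\,h(M)=C[X\cup Y_{j-1}\cup t]-C[X\cup Y_{j-1}].$$
For $X=\mathrm{Out}$ this is $I_j(C)$. If $t\in X$, the two sets are equal. ∎

This lemma explains the threshold. Suppose that fixing $M$ never increases the influence by much, so that $|h|$ is at most about $I_j(C)$. When $t$ is absent, $h$ must then be near its maximum almost always. When $t$ is present, $h$ has mean zero, so it can be near its maximum only about half of the time.

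**Lemma 7.** *Suppose (1) holds at $n=N$ for all targets. Assume one of the following:*

- *$\delta<1/2$, and $c=1-(1-2\delta)e^{-\varepsilon}$;*
- *the estimator is deterministic, $\delta<1$, and $c=1-(1-\delta)e^{-\varepsilon}$.*

*Then $I_j(C)\le c^j$ for every probe and every $j\ge1$. Moreover, for every $k\ge1$,*
$$d(\mathcal D_{W_k},\mathcal D_{\mathcal U})\le\frac{Nc^k}{1-c}.$$

*Proof.* Let $S_j=\sup_C I_j(C)$, so that $S_0\le1$. Fix $C$ and take $h$ from Lemma 6. Then $|h|\le S_{j-1}$. We show that $I_j(C)\le cS_{j-1}$, which is immediate if $S_{j-1}=0$.

In the first case, the function $g=\frac12(1-h/S_{j-1})$ takes values in $[0,1]$ and has mean $1/2$ under $\mathcal D_{\mathrm{In}}$. Integrating (1) over the level sets of $g$ gives $\frac12\le e^\varepsilon\,\mathbb E_{\mathrm{Out}}\,g+\delta$. Hence
$$I_j(C)=S_{j-1}\,(1-2\,\mathbb E_{\mathrm{Out}}\,g)\le cS_{j-1}.$$

In the second case, Lemma 6 says that $h=0$ with probability 1 under $\mathcal D_{\mathrm{In}}$. By (1), $h=0$ with probability at least $1-c$ under $\mathcal D_{\mathrm{Out}}$, and the same bound follows. In both cases $S_j\le c^j$.

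Taking $F=\varnothing$ gives $d(\mathcal D_{W_j},\mathcal D_{W_j\cup t})\le c^j$ for every $t$. Merging both sides with a sketch of a fixed set cannot increase this distance. Adding $N$ users one at a time therefore gives $d(\mathcal D_{W_j},\mathcal D_{W_{j+1}})\le Nc^j$. Sum over $j\ge k$, and note that $\mathbb P[W_j=\mathcal U]\to1$. ∎

For fixed $\varepsilon$ and $\delta$, a random set of $O(N\log N)$ users thus has nearly the same sketch distribution as the entire universe. This conclusion needs no assumption on the estimates.

**Lemma 8.** *In the setting of Lemma 7, suppose that the mean squared error is at most $\rho^2r^2$ at every cardinality $r$, and that the mean estimate for $\mathcal U$ is at least $u/2$. Then*
$$u\le128(1+\rho)^3kN,\qquad\text{where } k=\Big\lceil\frac1{1-c}\ln\frac{32(1+\rho)^2N}{1-c}\Big\rceil.$$

*Proof.* At cardinality $r$ the estimate has second moment at most $(1+\rho)^2r^2$. By the Paley–Zygmund inequality, the estimate for $\mathcal U$ is at least $u/4$ with probability at least $p=1/(16(1+\rho)^2)$. Our choice of $k$ makes the distance in Lemma 7 at most $p/2$. So the estimate for $W_k$ is at least $u/4$ with probability at least $p/2$.

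Given its size, which is at most $kN$, the set $W_k$ is uniform. Markov's inequality therefore gives $p/2\le4(1+\rho)kN/u$. ∎

**Remark 9.** For $0<\delta<1/2$ and $N\ge1/(2\delta)$, the base $c$ in the first case of Lemma 7 is optimal. Take an XOR estimator with a single cell, shared by a set $A$ of users. For $t\in A$, let $c_0=\mathbb P[\mathrm{Out}\cap A=\varnothing]$ at $n=N$. Then (1) holds for $t$ exactly when $c_0\le c$, and $S_j=c_0^j/2$ when $F=\varnothing$.

For $t\notin A$, the two sketches in (2) can differ in distribution only if $x$ is the sole element of $G\cup x$ in $A$. This has probability at most $1/n$, so their distance is at most $1/(2n)\le\delta$. In a large universe, $c_0$ can be arbitrarily close to $c$.

## 6 Hiding the sketch does not lower the threshold

Lemma 7 takes a supremum over all probes and all sketches. We now replace it with a search that an API attacker can carry out.

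**Theorem 10.** *Let $0<\gamma\le1/8$, $0<\sigma\le1/5$ and $n\ge\sigma^{-2}$. Put*
$$k=\lceil A_0\gamma^{-2}\ln(n/\gamma)\rceil,\qquad m=kn,$$
*where $A_0$ is a sufficiently large absolute constant. Consider any estimator with $u\ge60m$ that is $\sigma$-accurate at all cardinalities in $[n,6m]$. Then for some $K\in[\sigma^{-2},n]$, there is an API attack at cardinality $n$ that*

1. *$\gamma$-exposes a fraction $\Omega\big(K/(n\log^2n)\big)$ of the targets, and*
2. *makes $O(\sigma^2K^2\log^5n)$ queries, with $O(m)$ other calls per query.*

*The hidden constants depend only on $\gamma$, polynomially. A single attack, which knows only $\mathcal U,n,\sigma,\gamma$ and the target, achieves item 1 for every such estimator with $O(\sigma^2n^2\log^5n)$ queries.*

In particular, among $n$ random users, $\Omega(\sigma^{-2}/\log^2n)$ are exposed on average. The proof first finds a faint influence and then amplifies it.

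**Lemma 11.** *Under the hypotheses of Theorem 10, there are a threshold $\tau$ and a padding $F$, made of at most $5m$ uniform draws from $\mathcal U$, with the following property. Let $C^0$ be the probe that outputs 1 when the estimate exceeds $\tau$. For some $\eta$ with $1/(336\sigma m)\le\eta\le\min(1,336\sigma)$,*
$$\mathbb P_{\omega,t}\big[I_k(C^0)\ge\eta\big]=\Omega\Big(\frac1{\eta\,\sigma m\log m}\Big).$$
*Both $\tau$ and the distribution of $F$ depend only on $\mathcal U,n,\sigma,\gamma$.*

The idea is that adding $O(\sigma m)$ random users moves the estimate across $\tau$. The average influence is therefore $\Omega(1/(\sigma m))$. Orthogonality prevents this influence from being concentrated on too few users. The proof is in Appendix A.

**Lemma 12.** *Let $0<\gamma\le1/8$, $\kappa=\gamma^2/20$, $0<\eta\le1$ and $k\ge1+2\kappa^{-1}\ln(1/\eta)$. There is an API attack with*
$$O\big(\kappa^{-4}\eta^{-2}\log^3(1/(\kappa\eta))\big)$$
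*queries that $\gamma$-exposes $t$ under every key for which $I_k(C^0)\ge\eta$.*

*Proof of Theorem 10.* Take $\eta$ from Lemma 11. Since $1/\eta\le68kn$, the condition on $k$ in Lemma 12 holds when $A_0$ is large enough.

Put $K_0=1/(\sigma\eta)$, so that $\sigma^{-2}/336\le K_0\le336m$. By the two lemmas, a fraction $\Omega(K_0/(m\log m))$ is exposed with $O(\sigma^2K_0^2\log^3n)$ queries. Let $K$ be the point of $[\sigma^{-2},n]$ nearest to $K_0$. Then $K/336\le K_0\le336kK$, which gives both bounds. The count of other calls follows from the description of the attack below.

For the last claim, run Lemma 12 with $1/(336\sigma m)$ in place of $\eta$. ∎

### 6.1 Amplifying a faint influence

*Proof of Lemma 12.* Let $\Lambda=A_1\ln(1/(\kappa\eta))$ for a large absolute constant $A_1$. The attacker keeps a state $(C,j,s)$, initially $(C^0,k,\eta)$. The probe $C$ always consists of at most $k$ merges with stored sketches, followed by one query. Let $h(M)=I_{j-1}(C_M)$, as in Lemma 6.

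Given a handle to $M$, she can *measure* $h(M)$ to within $\alpha\le1$. She runs $C_M$ on $O(\Lambda/\alpha^2)$ freshly built sketches of each of $Y_{j-1}\cup t$ and $Y_{j-1}$, and subtracts the two averages. By Hoeffding's inequality, the error exceeds $\alpha$ with probability at most $e^{-\Lambda}$.

The attack has two phases, and only the second touches the challenge.

**Training.** In each round, for every integer $i\ge0$ with $2^is\le1$, do the following.

1. Build $\lceil4^i\Lambda/\kappa\rceil$ independent samples from each of $\mathcal D_{\mathrm{In}}$ and $\mathcal D_{\mathrm{Out}}$.
2. Measure $h$ on each sample to within $\kappa2^is$.
3. If some sample $M$ has a measurement of absolute value at least $(1+2\kappa)2^is$, end the round. Replace $C$ by $C_M$, complemented if the measurement is negative. Replace $j$ by $j-1$ and $s$ by $(1+\kappa)s$. Give up if $s>1$, and otherwise start a new round.

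Training stops after a round in which item 3 never applies.

**Decision.** Put $a=(1+3\kappa)s$. Measure $h$ on the challenge to within $\gamma a/2$. Answer "present" if the result is at most $(1-\gamma)a$.

*Step 1: Cost.* There are at most $1+2\kappa^{-1}\ln(1/\eta)\le k$ rounds, so $j\ge1$ in each of them. Each value of $i$ costs
$$O\Big(\frac{4^i\Lambda}{\kappa}\cdot\frac{\Lambda}{\kappa^24^is^2}\Big)=O\Big(\frac{\Lambda^2}{\kappa^3s^2}\Big)$$
queries, and a round has $O(\Lambda)$ values of $i$. The sum of $s^{-2}$ over all rounds is $O(\kappa^{-1}\eta^{-2})$. This gives the stated bound, which also covers the decision.

*Step 2: Failures.* We count two kinds of failure:

- A measurement is less accurate than requested.
- For some round, some $i$ and one of the two distributions, the event $|h|\ge(1+3\kappa)2^is$ has probability more than $\kappa4^{-i}$, yet no sample satisfies it.

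Each individual failure has conditional probability at most $e^{-\Lambda}$. There are at most $\Lambda\cdot\mathrm{poly}(1/(\kappa\eta))$ opportunities to fail. For large $A_1$, the total probability is at most $\gamma/2$.

*Step 3: The trained statistic is almost bounded.* Fix a training run without failures. Whenever item 3 applies, $|h(M)|\ge(1+\kappa)s$ and the measured sign is correct. So $I_j(C)\ge s$ holds throughout. In particular $s\le1$, and the attacker never gives up.

In the last round, a sample drawn for $i$ with $|h|\ge2^ia$ would have triggered item 3. Hence, under both distributions,
$$\mathbb P\big[|h|\ge2^ia\big]\le\kappa4^{-i}\qquad\text{for all }i\ge0.$$
For $2^is>1$ this holds because $|h|\le1$. Let $g$ be $h$ clipped to $[-a,a]$. Under both distributions,
$$\mathbb E|h-g|\le\sum_{i\ge0}2^ia\,\mathbb P\big[|h|\ge2^ia\big]\le2\kappa a.$$
Since $s\ge(1-3\kappa)a$, Lemma 6 now gives
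$$\mathbb E_{\mathrm{Out}}\,g\ge(1-5\kappa)a,\qquad \mathbb E_{\mathrm{In}}\,g\le2\kappa a. \tag{3}$$

*Step 4: Errors.* The challenge is independent of training. If the last measurement is accurate, the answer "present" implies $a-g\ge\gamma a/2$. Since $a-g\ge0$, Markov's inequality and (3) bound the probability of this event under $\mathcal D_{\mathrm{Out}}$ by $10\kappa/\gamma=\gamma/2$.

Likewise, the opposite answer implies $g>(1-3\gamma/2)a$. Let $p$ be the probability of this event under $\mathcal D_{\mathrm{In}}$. As $g\ge-a$, (3) gives $p(1-3\gamma/2)-(1-p)\le2\kappa$. Thus
$$p\le\frac{1+2\kappa}{2-3\gamma/2}\le\frac{1+\gamma}2.$$
Adding the failure probability $\gamma/2$ to both bounds completes the proof. ∎

### 6.2 Salting, rounding and encryption

We return to Example 1. A secret salt is part of the key, which the attack never uses. Rounding and noise are part of $\mathit{estimate}$, so Theorem 10 applies as long as the published estimates remain $\sigma$-accurate.

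Suppose next that an estimator is run under homomorphic encryption with correct decryption. The ciphertexts need not satisfy (A1) or (A2). However, the API gives the same answers as it does for the plaintext estimator, so the attack has the same guarantees. This answers the encryption question of [3] negatively for attackers who can add, merge and request estimates. It says nothing about attackers who cannot obtain estimates.

## 7 The best possible mitigation

One estimator matches all three parameters of Theorem 10 at once.

**Theorem 13.** *Let $0<\sigma\le1/5$, and let $K\ge(160/\sigma)^2$ be an integer. There is an estimator with sketches of $K\lceil\log_2u\rceil$ bits, keyed by a fully random hash function, that is $\sigma$-accurate at all cardinalities in $[K,u]$. For every $2\le n<u$ and $\gamma\le1/8$, it has the following properties.*

1. *No attacker has advantage more than $1/2$ against any target, even if she reads the key and the sketch.*
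2. *Such an attacker $\gamma$-exposes a fraction at most $8K/(n-1)$ of the targets.*
3. *For every key and target, an API attacker with $q$ queries has advantage at most $40\pi\sqrt q/(\sigma K)$. Exposing any target therefore takes $\Omega(\sigma^2K^2)$ queries.*

The parameter $K$ trades one risk against the other. With $K=\Theta(\sigma^{-2})$, few users are exposed, but the guarantee on queries is weak. With $K=n$, every attack needs $\Omega(\sigma^2n^2)$ queries, but item 2 no longer protects anyone. By Theorem 10, no estimator improves on this trade-off by more than logarithmic factors.

*Proof.* We use an XOR estimator with the layout of Flajolet and Martin [5]. It has rows $\ell=1,\dots,\lceil\log_2u\rceil$, each with $K$ cells. Independently for each user, the key picks any given cell of row $\ell$ with probability $p_\ell=2^{-\ell}/K$. With the remaining probability it picks no cell.

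Let $\nu=\sigma K/80$. Define $\psi(z)=\nu^{-1/2}\cos(\pi z/(2\nu))$ on $[-\nu,\nu]$, and $\psi=0$ elsewhere. To estimate, count the ones in each row and add independent noise of density $\psi^2$, obtaining $Z_\ell$. Select the largest $\ell$ with $Z_\ell\ge K/8$, and output
$$\frac{\ln(1-2Z_\ell/K)}{\ln(1-p_\ell)}.$$
Output 0 if there is no such row or the expression is undefined. Appendix B proves accuracy.

*Item 1* follows from the coupling (2).

*Item 2.* In (2), call a user *new* if she has a cell that $G$ does not occupy. The distance $d(\mathcal D_{G\cup t},\mathcal D_G)$ is $1/2$ if $t$ is new and 0 otherwise. The same holds for $x$. Over the key, each of them is new with probability
$$\sum_\ell2^{-\ell}(1-p_\ell)^{n-1}\le2\int_0^\infty e^{-(n-1)z/K}\,dz=\frac{2K}{n-1}.$$
By the triangle inequality and convexity, $\mathbb E_\omega\,d(\mathcal D_{\mathrm{In}},\mathcal D_{\mathrm{Out}})\le2K/(n-1)$. Exposure requires distance at least $1/4$, so Markov's inequality gives the claim.

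*Item 3.* We may let each query reveal all the $Z_\ell$. Fix the key, the attacker's coins, the coins of $\mathit{add}$, and the values of $G$, $x$ and $M$ in (2). Compare the runs with challenges $M$ and $M\oplus e_t$.

After identical earlier answers, the attacker makes identical calls. By linearity, the sketches she queries in the two runs differ by $0$ or $e_t$. Their row counts thus differ in at most one row, and by at most one. The Hellinger affinity of the two answers is therefore at least
$$\int\psi(z)\psi(z-1)\,dz=1-\tfrac12\|\psi-\psi(\cdot-1)\|_2^2\ge1-\tfrac12\|\psi'\|_2^2=1-\frac{\pi^2}{8\nu^2}.$$
Integrating out the answers from last to first, the two transcripts have affinity $H\ge(1-\pi^2/(8\nu^2))^q$. Their distance is at most $\sqrt{2(1-H)}\le\pi\sqrt q/(2\nu)$.

The same bound holds for $M$ and $M\oplus e_x$. Since $\xi=1$ with probability $1/2$, the advantage is at most $\pi\sqrt q/(2\nu)=40\pi\sqrt q/(\sigma K)$. ∎

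## 8 Conclusion

Under exact merging, randomness can cap a membership attacker's advantage at one half, and no precise estimator achieves a lower cap. Hiding the sketches behind a stateless API raises the cost of the attack but leaves this threshold in place. We determined that cost, and the number of users at risk, up to logarithmic factors.

The attack needs exact merge axioms, the ability to add the target, and many queries. A service that enforces a query budget, or that prevents analysts from sketching identifiers of their choice, can therefore escape it. We have not optimized constants or logarithmic factors, and we do not claim that the attack is practical as stated.

## References

[1] S. Ahmadian and E. Cohen. Unmasking vulnerabilities: cardinality sketches under adaptive inputs. ICML 2024. arXiv:2405.17780.

[2] E. Cohen, J. Nelson, T. Sarlós, M. Singhal and U. Stemmer. One attack to rule them all: tight quadratic bounds for adaptive queries on cardinality sketches. arXiv:2411.06370, revised version. Preliminary version in SODA 2026.

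[3] D. Desfontaines, A. Lochbihler and D. Basin. Cardinality estimators do not preserve privacy. *Proceedings on Privacy Enhancing Technologies* 2019(2):26–46. arXiv:1808.05879.

[4] C. Dickens, J. Thaler and D. Ting. Order-invariant cardinality estimators are differentially private. NeurIPS 2022. arXiv:2203.15400.

[5] P. Flajolet and G. N. Martin. Probabilistic counting algorithms for data base applications. *Journal of Computer and System Sciences* 31(2), 1985.

[6] O. Goldreich, N. Nisan and A. Wigderson. On Yao's XOR-lemma. ECCC TR95-050, 1995.

[7] J. Hehir, D. Ting and G. Cormode. Sketch-Flip-Merge: mergeable sketches for private distinct counting. ICML 2023. arXiv:2302.02056.

[8] E. Kushilevitz, R. Ostrovsky and Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM Journal on Computing* 30(2), 2000.

[9] L. A. Levin. One-way functions and pseudorandom generators. *Combinatorica* 7(4), 1987.

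[10] U. Maurer, K. Pietrzak and R. Renner. Indistinguishability amplification. CRYPTO 2007.

[11] U. Maurer and S. Tessaro. Computational indistinguishability amplification: tight product theorems for system composition. CRYPTO 2009.

[12] R. Pagh and N. M. Stausholm. Efficient differentially private $F_0$ linear sketching. ICDT 2021. arXiv:2001.11932.

[13] P. Reviriego, P. Adell and D. Ting. HyperLogLog (HLL) security: inflating cardinality estimates. arXiv:2011.10355, 2020.

[14] A. Smith, S. Song and A. Thakurta. The Flajolet–Martin sketch itself preserves differential privacy: private counting with minimal space. NeurIPS 2020.

## Appendix A. Proof of Lemma 11

Let $w=\lceil20\sigma m\rceil$. Since $\sigma\le1/5$ and $\sigma^2m\ge k\ge12$, we have $w\le4m$ and $w\le21\sigma m$. Let $x_1,x_2,\dots$ be independent uniform users, independent of $W_k$. For $m\le j\le m+w$, put
$$X_j=W_k\cup\{x_1,\dots,x_j\},\qquad z_j=\mathbb E|X_j|=u-u(1-n/u)^k(1-1/u)^j.$$
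Choose $\tau=(z_m+z_{m+w})/2$ and $F=\{x_1,\dots,x_J\}$, where $J$ is uniform in $\{m,\dots,m+w-1\}$.

*Step 1: The estimate crosses the threshold.* We always have $n\le|X_j|\le6m$, and $X_j$ is uniform given its size. Each new draw lies outside the current set with probability at least $1-6m/u\ge0.9$. Hence $z_{m+w}-z_m\ge18\sigma m$.

The set $X_j$ is a union of independent uniform sets of fixed sizes. Each of them misses two given users with probability at most the square of the probability of missing one. The same then holds for their union. So membership indicators have non-positive covariances, and $\mathrm{Var}|X_j|\le6m$.

By Chebyshev's inequality, $|X_j|$ is within $2\sigma m$ of $z_j$, except with probability at most $1.5/(\sigma^2m)\le1/8$. With accuracy, this puts the estimate within $8\sigma m$ of $z_j$ with probability at least $5/8$. Therefore
$$\mathbb E_\omega\big[C^0[X_{m+w}]-C^0[X_m]\big]\ge\tfrac58-\tfrac38=\tfrac14.$$

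*Step 2: Two moments.* Define
$$f(\omega,t)=\frac1w\sum_{j=m}^{m+w-1}\big(C^0[X_j\cup t]-C^0[X_j]\big).$$
Adding $t$ changes nothing when $t\in W_k$, so $f=\mathbb P[t\notin W_k]\cdot I_k(C^0)$. Thus $f\ge\eta>0$ implies $I_k(C^0)\ge\eta$.

Since $\mathbb E_t\,C^0[X_j\cup t]=C^0[X_{j+1}]$, the average over $t$ telescopes. With Step 1, this gives
$$|\mathbb E_tf|\le\frac1w\ \text{ for every key},\qquad \mathbb E_{\omega,t}f\ge\mu:=\frac1{4w}.$$

Fix the key and $j$. Let $\Phi(x_1,\dots,x_{j+1})\in[0,1]$ be the probability that $C^0$ outputs 1 on a sketch of $X_{j+1}$, given these draws. The function $\Phi$ is symmetric, and $\mathbb E[\Phi\mid x_i=t]=C^0[X_j\cup t]$ for every $i$. Centered functions of different $x_i$ are orthogonal. Bessel's inequality gives
$$(j+1)\,\mathrm{Var}_t\,C^0[X_j\cup t]\le\mathrm{Var}\,\Phi\le\tfrac14.$$
By convexity of the variance, $\mathrm{Var}_tf\le1/(4m)$. Hence
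$$\mathbb E_{\omega,t}f^2\le\frac1{4m}+\frac1{w^2}\le\frac1m.$$

*Step 3: Choosing a scale.* Values of $f$ below $\mu/4$ contribute at most $\mu/4$ to its mean. Values above $4/(\mu m)$ contribute at most $(\mu m/4)\,\mathbb Ef^2\le\mu/4$. So the remaining interval, $[1/(16w),16w/m]$, contributes at least $\mu/2$.

Cover this interval by $L=O(\log m)$ intervals $[\eta,2\eta)$ whose left endpoints lie in it. One of them contributes at least $\mu/(2L)$, and for that one
$$\mathbb P[f\ge\eta]\ge\frac{\mu}{4\eta L}\ge\frac1{336\,\eta\,\sigma mL}.$$
The bounds on $\eta$ follow from $w\le21\sigma m$ and $f\le1$. ∎

## Appendix B. Accuracy in Theorem 13

Fix any set of size $r\in[K,u]$. Put $\lambda_\ell=rp_\ell$ and $v_\ell=(1-p_\ell)^r$. The values $\lambda_\ell$ halve from row to row. The first is at least $1/2$ and the last is at most $1/K$. So some row $\ell_0$ has $\lambda_{\ell_0}\in[1/2,1)$.

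Let $O_\ell$ be the number of ones in row $\ell$. Over the key and the coins,
$$\mathbb EO_\ell=K(1-v_\ell)/2\le K\lambda_\ell/2.$$
Two cells of a row are both unoccupied with probability $(1-2p_\ell)^r\le v_\ell^2$. Their bits therefore have non-positive covariance, and $\mathrm{Var}\,O_\ell\le\mathbb EO_\ell$. These variances sum to at most $K$ over $\ell\ge\ell_0$.

By Chebyshev's inequality and a union bound, with probability at least $3/4$ every row $\ell\ge\ell_0$ satisfies
$$|Z_\ell-\mathbb EO_\ell|\le2\sqrt K+\nu\le\sigma K/40\le K/200.$$
Assume this event. Since $\mathbb EO_{\ell_0}\ge K(1-e^{-1/2})/2>0.19K$, we have $Z_{\ell_0}\ge K/8$. The selected row $\ell$ thus satisfies $\ell\ge\ell_0$, so $\lambda_\ell<1$. It also satisfies $K\lambda_\ell/2\ge K/8-K/200$, so $\lambda_\ell\ge1/5$. Consequently,
$$v_\ell\ge e^{-\lambda_\ell/(1-p_\ell)}\ge\tfrac13,\qquad|\ln v_\ell|\ge\lambda_\ell\ge\tfrac15.$$

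The value $V=1-2Z_\ell/K$ is within $\sigma/20$ of $v_\ell$. Both are at least $1/4$, so $|\ln V-\ln v_\ell|\le\sigma/5$. The output equals $r\ln V/\ln v_\ell$, and is therefore within $\sigma r$ of $r$. ∎
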